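# A critical density of photon numbers in noisy quantum homodyne tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quantum homodyne tomography with known efficiency $1/2<\eta<1$, for states satisfying $|\rho_{j,k}|\le Ce^{-B(j+k)^{r/2}}$. We ask how much zeros help in estimating the diagonal of $\rho$ under squared $\ell_2$ loss. Suppose that the occupied photon numbers lie in a known set of density $\kappa>0$. For $r=2$, the minimax rate is $1/n$ when $\kappa$ is below an explicit value $\kappa_c(B,\eta)$, and is slower by a power of $n$ when $\kappa$ is above it. If only a minimal spacing $q\ge2$ between occupied numbers is known, the transition occurs at $2/q=\kappa_c$. For a known set with $\kappa\le1/2$ we also find the exact logarithmic order of the risk. It is given by a harmonic measure when $r=2$ and by a ratio of Gamma functions when $r<2$. Soft-thresholding of pattern function estimates never reaches the rate $1/n$ on these classes, and no estimator reaches it for the whole matrix.

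## 1. Introduction

Alquier, Meziani and Peyré [1] obtain two kinds of rates for their thresholding estimator of a density matrix. With noisy detectors, the rate over a class of decaying matrices is slower than $1/n$ by a power of $n$. At a state with a single occupied photon number it is nearly $1/n$. We study what lies between these two cases, and determine how many photon numbers can be occupied before the parametric rate is lost.

### 1.1. Physical background

A state of one mode of light is a positive matrix $\rho=[\rho_{j,k}]_{j,k\in\mathbb N}$ of trace one, written in the Fock basis of Hermite functions $\psi_k$. Its diagonal $p_k=\rho_{k,k}$ is the *photon number distribution*. Thermal states and mixtures of Fock states are diagonal, so $p$ determines them.

In many states of interest, $p$ has gaps. Squeezed vacua and even Schrödinger cat states occupy only even photon numbers. The states of rotation-symmetric bosonic codes [2] occupy only the multiples of an integer $q$.

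Homodyne detection measures a quadrature $X$ of the field at a phase $\Phi$, drawn uniformly in $[0,\pi]$. A detector of efficiency $\eta$ is equivalent to an ideal detector preceded by the loss of each photon with probability $1-\eta$ [3]. These losses fill the gaps of $p$.

### 1.2. Statistical model

We observe $n$ independent copies of $(Y,\Phi)$, where
$$Y=\sqrt\eta\,X+\sqrt{(1-\eta)/2}\;\xi$$
and $\xi$ is an independent standard Gaussian variable. Throughout, $\eta\in(1/2,1)$ is known and $g=(1-\eta)/\eta$. In the notation of [1], $g=4\gamma$.

For $C\ge1$, $B>0$ and $0<r\le2$, let $\mathcal R(C,B,r)$ be the set of states with $|\rho_{j,k}|\le Ce^{-B(j+k)^{r/2}}$. Let $S\subseteq\mathbb N$ have density
$$\kappa=\lim_{N\to\infty}\#(S\cap[0,N])/N\in(0,1].$$
We define
$$\mathcal R_S=\{\rho\in\mathcal R(C,B,r):p_k=0\text{ for }k\notin S\},\qquad
\mathfrak M_n(S)=\inf_{\hat p}\sup_{\rho\in\mathcal R_S}\mathbb E_\rho\|\hat p-p\|_2^2 .$$
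Our lower bounds on $\mathfrak M_n(S)$ use only diagonal states. The rates are therefore also those of estimating a diagonal $\rho\in\mathcal R_S$ in the matrix loss of [1].

We always assume
$$CZ>1,\qquad\text{where } Z=\sum_{k\in S}e^{-B(2k)^{r/2}}.\tag{1}$$
This is automatic if $0\in S$. If it fails, the class contains at most one photon number distribution.

Put $\tau_k=Z^{-1}e^{-B(2k)^{r/2}}\mathbf 1_S(k)$. By (1), there is $c_0>0$ such that the diagonal state $\tau+\delta$ lies in $\mathcal R_S$ whenever $\delta$ is real, $\sum_k\delta_k=0$ and $|\delta_k|\le c_0\tau_k$.

We write $m=\min S$, $\mathbf e_k$ for the $k$-th unit sequence, and $G_\delta(z)=\sum_k\delta_kz^k$. The letters $A$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line.

### 1.3. Outline of the results

Upper bounds over $\mathcal R(C,B,r)$ were given by Aubry, Butucea and Meziani [4], and an adaptive version in [1]. Kahn [5] proved oracle inequalities by model selection. Minimax lower bounds are available for smoothness classes of Wigner functions [6, 7]. To our knowledge, the minimax effect of gaps in the photon number distribution has not been determined. In the oracle inequality of [1], a zero entry removes its own variance term and leaves the others unchanged. We show that zeros also make the other entries easier to estimate, and we find by how much.

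Several ideas come from elsewhere.

- Inverting losses through the generating function on a disc is the method of lossy population recovery [8, 9], where the support is unrestricted.
- The critical density reflects Pólya's gap theorem [10, 11]: a power series whose exponents have density $\kappa$ has a singularity on every closed arc of angle $2\pi\kappa$ of its circle of convergence.
- The doubling of the density for an unknown support is familiar from super-resolution [12].
- The potential of Appendix B is modelled on Rakhmanov's constrained equilibrium problem [13].

Section 2 presents the estimators and the theorems. Section 3 evaluates the formulas at the efficiency used in the experiments of [1]. The proofs are in the appendices.

## 2. Estimation of the photon number distribution

### 2.1. Pattern functions for the generating function

Set
$$\lambda(z)=\frac{z-1}{z-1+2\eta},\qquad \lambda_B=\lambda(e^{2B})=\frac1{\eta(g+\coth B)},\qquad\lambda_0=0.$$
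For $B\ge0$, let $D_B$ be the closure of $\{z:\operatorname{Re}\lambda(z)<\lambda_B/2\}$. This is the disc of radius $\varrho=2\eta/(2-\lambda_B)$ and centre $z_D=1-2\eta+\varrho\in(0,\varrho)$. It contains $[1-2\eta,1]$, and for $B>0$ it lies in $\{|z|<e^{2B}\}$. Its boundary is $\{e^{\varphi(t)+it}\}$, where
$$\varphi(t)=\log\Big(z_D\cos t+\sqrt{\varrho^2-z_D^2\sin^2t}\Big),\qquad
\varphi'(t)=\frac{-z_D\sin t}{\sqrt{\varrho^2-z_D^2\sin^2t}} .$$
The function $\varphi$ is even, strictly decreasing on $[0,\pi]$ and strictly concave on $[-\pi/2,\pi/2]$.

With $\lambda=\lambda(z)$, define
$$K_z(y)=(1-\lambda)\Big(1+2\lambda y^2\int_0^1e^{\lambda y^2(1-u^2)}du\Big),\qquad
\hat G(z)=\frac1n\sum_{i=1}^nK_z(Y_i).$$
The kernel $K_z$ is a generating function for the usual diagonal pattern functions. What matters here is the set of $z$ on which its variance is finite.

**Lemma 1.** *Let $E$ be a compact subset of the interior of $D_B$. Then $\mathbb E\hat G(z)=G_p(z)$ and $\mathbb E|\hat G(z)-G_p(z)|^2\le A/n$ for $z\in E$. This holds uniformly over $\mathcal R(C,B,2)$ if $B>0$, and over all states if $B=0$.*

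We have $1/\lambda(e^{it})=\eta(g-i\cot(t/2))$. Hence the interior of $D_B$, $B>0$, meets the unit circle in the arc $|t|<\pi\kappa_c$, where
$$\boxed{\ \kappa_c=\frac2\pi\arctan\frac1{\sqrt{g^2+2g\coth B}}\ }\tag{2}$$

### 2.2. Estimation procedure

For $k\in S$ we choose a real number $\sigma$ and a complex measure $\mu_k$ with $\int z^kd\mu_k=1$. We set
$$\hat p_k=e^{\sigma k}\operatorname{Re}\int\hat G(e^{-\sigma}z)\,d\mu_k(z).\tag{3}$$
If $e^{-\sigma}\operatorname{supp}\mu_k$ lies in a set $E$ as in Lemma 1, then
$$\big(\mathbb E|\hat p_k-p_k|^2\big)^{1/2}\le e^{\sigma k}\Big(\frac{A\|\mu_k\|}{\sqrt n}+\sum_{j\in S\setminus\{k\}}p_je^{-\sigma j}\Big|\int z^jd\mu_k\Big|\Big),\tag{4}$$
where $\|\mu_k\|$ is the total variation. Moments of order $j\notin S$ do not appear in (4). This freedom lets us reduce $\|\mu_k\|$ by an exponential factor.

### 2.3. Main results

The first theorem locates the boundary of the parametric regime.

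**Theorem 1.** *Let $r=2$, and let $S$ have density $\kappa\in(0,1]$ and satisfy (1).*

- *If $\kappa<\kappa_c$, then $c/n\le\mathfrak M_n(S)\le A/n$.*
- *If $\kappa>\kappa_c$, then $\mathfrak M_n(S)\ge n^{-1+c}$ for some $c>0$ and all large $n$.*

Thresholding does not need to know the support, so we also treat unknown supports. Call a state *$q$-separated* if any two of its occupied photon numbers differ by at least $q$. Let $\mathfrak M_n^{(q)}$ be the minimax risk for $p$ over the $q$-separated states of $\mathcal R(C,B,2)$.

**Theorem 2.** *Let $q\ge2$ be an integer.*

- *If $2/q<\kappa_c$, then $\mathfrak M_n^{(q)}\le A/n$.*
- *If $2/q>\kappa_c$, then $\mathfrak M^{(q)}_n\ge n^{-1+c}$ for some $c>0$ and all large $n$.*
- *If $1/q<\kappa_c$, an estimator that is told the support has risk at most $A/n$, uniformly over the same states.*

Both proofs are in Appendix A. When $1/q<\kappa_c<2/q$, adaptation to the support therefore costs a power of $n$, whatever the procedure.

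We now turn to exact rates. For one of the discs $D$ above and $b\ge\varphi(0)$, let
$$Q=\{x+it:\ 0<t<\pi\kappa,\ \varphi(t)<x<b\}.$$
Let $\omega_{D,b}$ be the bounded harmonic function on $Q$ that equals $1$ on the curved side, equals $0$ on the side $x=b$, and has zero normal derivative on the horizontal sides. Reflection in the real axis, followed by the map $w\mapsto e^{w/\kappa}$, turns it into an ordinary harmonic measure.

**Theorem 3.** *Let $r=2$, and let $S$ satisfy (1) and have density $\kappa$ with $\kappa_c\le\kappa\le1/2$. Then*
$$\mathfrak M_n(S)=n^{-\theta+o(1)},\qquad\theta=\omega_{D_B,2B}(i\pi\kappa).$$

The proof is in Appendix B. For $\kappa=1/q$, the exponent is the probability that planar Brownian motion started at $-1$ hits $\{z^q:z\in D_B\}$ before the circle $|z|=e^{2Bq}$.

**Theorem 4.** *Let $0<r<2$, and let $S$ satisfy (1) and have density $0<\kappa\le1/2$. Then*
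$$\mathfrak M_n(S)=\exp\big(-(2B+o(1))(\nu\log n)^{r/2}\big),$$
*where*
$$\nu=\frac{\cot(\pi\kappa/2)}{2\pi}\,\frac{\Gamma(a)\,\Gamma(\frac12-a)}{\Gamma(\frac12+a)\,\Gamma(1-a)},\qquad a=\frac{\arcsin(g\sin\pi\kappa)}{2\pi}.\tag{5}$$
*For each $\nu'<\nu$, the rate with $\nu'$ in place of $\nu$ is attained by an estimator that does not depend on $(C,B,r)$.*

The proof is in Appendix C. In Theorems 3 and 4, the exponent depends on $S$ only through its density. The bound stated in [1] for $r<2$ has the same form, with $1/(2g)$ in place of $\nu$. As $\eta\to1$, formula (5) gives $\nu\sim1/(2g\sin^2(\pi\kappa/2))$. Gaps then act as if the noise variance were multiplied by $\sin^2(\pi\kappa/2)$.

The last result limits what thresholding can gain, and what can be gained off the diagonal. For $L>0$, write
$$\Psi_n(L)=\begin{cases}n^{-2B/(2B+L)+o(1)}&\text{if }r=2,\\ \exp\big(-(2B+o(1))(L^{-1}\log n)^{r/2}\big)&\text{if }r<2.\end{cases}$$

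**Proposition 1.** *Let $S$ have positive density and satisfy (1).*

*(a) At the diagonal state $\tau$, the estimator of [1], with any cutoff and tolerance level, has squared error on the diagonal at least $\Psi_n(\log\frac1{2\eta-1})$ with probability at least $1/2$.*

*(b) The minimax squared $\ell_2$ risk for the whole matrix over $\mathcal R_S$ is at least $\Psi_n(\log\frac1\eta)$.*

The proof is in Appendix D. Since $\log\frac1{2\eta-1}>2g$, the rate in (a) is slightly slower than the one stated in [1, Theorem 2.1]. That theorem relies on the estimate of the pattern functions in [4, Lemma 5]. Formula (8) below shows that the constant $8\gamma$ in this estimate must be increased to at least $\log\frac1{2\eta-1}$. None of our proofs uses that estimate.

We do not determine the exact non-parametric exponents for $\kappa>1/2$, for unknown supports, or for the whole matrix. The estimator of Theorem 3 uses the value of $B$.

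## 3. Numerical illustration

We evaluate the formulas at $\eta=0.9$. The first two values of $B$ are the decay rates of the thermal states simulated in [1].

| $B$ (with $r=2$) | $1/20$ | $1/8$ | $1/4$ |
|---|---|---|---|
| critical density $\kappa_c$ | 0.282 | 0.408 | 0.513 |
| least spacing $q$ giving rate $1/n$, support known | 4 | 3 | 2 |
| least spacing $q$ giving rate $1/n$, support unknown | 8 | 5 | 4 |
| upper bound on the exponent of thresholding, any $q$ | 0.31 | 0.53 | 0.70 |

For $r<2$, formula (5) gives $\nu\approx9.4$, $18.8$ and $31.8$ at $\kappa=1/2$, $1/3$ and $1/4$. By Proposition 1(a), the corresponding constant for thresholding is below $4.5$.

For states of known parity and general $\eta$, the condition $1/2<\kappa_c$ reads
$$\tanh B>\frac{2\eta(1-\eta)}{2\eta-1}.$$
Some $B$ satisfies it if and only if $\eta>1/\sqrt2$.

## Appendix A. Proof of Theorems 1 and 2

Lemmas 6–9, which are used throughout, are in Appendix E.

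### A.1. Preliminary results

Let $T\subseteq\mathbb N\setminus\{0\}$ have density $\kappa$, and put $\Pi(s)=\prod_{k\in T}(1-s^2/k^2)$. We use the following classical estimates [11, Chapter VII]. For every $\epsilon>0$ there is $A$ such that
$$|\Pi(s)|\le Ae^{\pi\kappa|\operatorname{Im}s|+\epsilon|s|},\qquad
\frac1{|\Pi(s)|}\le Ae^{-\pi\kappa|\operatorname{Im}s|+\epsilon|s|},\qquad
\frac1{|\Pi'(k)|}\le Ae^{\epsilon k}.\tag{6}$$
They hold respectively for all $s$, for $\operatorname{dist}(s,\mathbb Z)\ge1/4$, and for $k\in T$. By Cauchy's inequality, the first also gives $|\Pi'(k)|\le Ae^{\epsilon k}$.

**Lemma 2.** *Suppose that $T$ has density $\kappa>\kappa_c$. There are $\epsilon,c>0$ and, for large $n$, a real sequence $\delta$ supported on $T$ with the following properties. Its signs alternate along $T$, the function $G_\delta$ is entire, and*
$$|\delta_k|\le n^{-1/4}e^{-2Bk},\qquad\sup_{e^\epsilon D_B}|G_\delta|=o(n^{-1/2}),\qquad\|\delta\|_2^2\ge n^{-1+c}.$$

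*Proof.* Fix $\kappa'\in(\kappa_c,\kappa)$ and put $\epsilon=-\varphi(\pi\kappa')/3>0$. Every $z\in e^\epsilon D_B$ satisfies $|z|\le e^{-2\epsilon}$ or $|\arg z|\le\pi\kappa'$. Choose $\beta\in(\pi/4,\pi/2)$ with
$$(\varphi(0)+2\epsilon)\cos\beta<\pi(\kappa-\kappa')\sin\beta,$$
and then $\alpha\in(1,\pi/(2\beta))$. For $N\ge1$ and $k\in T$ set
$$d_k=e^{\epsilon k-N(k/N)^\alpha}/\Pi'(k).$$
The signs alternate because the zeros of $\Pi$ are simple. The function $G_d$ is entire because $\alpha>1$.

We claim that $G_d$ is bounded on $e^\epsilon D_B$, uniformly in $N$. For $|z|\le e^{-2\epsilon}$ this follows from (6). Otherwise write $z=e^w$ with $|\operatorname{Im}w|\le\pi\kappa'$ and $\operatorname{Re}w\le\varphi(0)+\epsilon$. The factor $e^{-N(s/N)^\alpha}$ has modulus at most $1$ in the sector $|\arg s|\le\beta$, and decays there faster than any exponential. The residue theorem gives
$$G_d(e^w)=\frac1{2\pi i}\int\frac{e^{s(w+\epsilon)-N(s/N)^\alpha}}{\Pi(s)}\,ds,$$
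where the contour consists of the rays $\frac12+ue^{\pm i\beta}$, $u\ge0$. By (6) and the choice of $\beta$, the integrand is at most $Ae^{-cu}$. This proves the claim.

Take $k\in T$ with $k\sim uN$, where $u$ is fixed and $u^\alpha<\epsilon u/2$. This shows that $\max_k|d_k|\ge e^{c_1N}$ for some $c_1>0$ and large $N$. Since $\alpha>1$, we also have $\sup_k|d_k|e^{2Bk}\le e^{c_2N}$ for some $c_2>0$. It remains to take $N=\log n/(4c_2)$ and $\delta=d/(\sqrt n\log n)$. ∎

### A.2. Proof of Theorem 1

Let $T=S\setminus\{0\}$.

*a) The case $\kappa<\kappa_c$.* Choose $\epsilon>0$ such that the exponential maps the closed $4\epsilon$-neighbourhood of $[-i\pi\kappa,i\pi\kappa]$ into the interior of $D_B$. Put $\tilde\Pi(s)=s\Pi(s)$ and, for $k\in S$,
$$F_k(s)=\frac{\tilde\Pi(s)}{(s-k)\tilde\Pi'(k)}.$$
Then $F_k(j)=\mathbf 1_{j=k}$ for $j\in S$. By (6), together with the maximum principle near $s=k$,
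$$|F_k(s)|\le Ae^{\epsilon k}e^{\pi\kappa|\operatorname{Im}s|+\epsilon|s|}.$$
Lemma 7 provides measures $\mu_k$ with moments $F_k(j)$ and $\|\mu_k\|\le Ae^{\epsilon k}$. Use (3) with $\sigma=-2\epsilon$, and set $\hat p_k=0$ outside $S$. The sum in (4) vanishes, so $\mathbb E|\hat p_k-p_k|^2\le Ae^{-2\epsilon k}/n$. Summing over $k$ gives the upper bound.

For the lower bound, move a mass $c/\sqrt n$ between two fixed levels of $\tau$ and apply Lemma 6.

*b) The case $\kappa>\kappa_c$.* Take $\delta$ from Lemma 2. Since $1\in D_B$, we have $G_\delta(1)=o(n^{-1/2})$. For large $n$, the states $\tau$ and $\tau+\delta-G_\delta(1)\mathbf e_m$ both lie in $\mathcal R_S$. Their squared distance is at least $n^{-1+c}/2$. By Lemma 6(a), their $\chi^2$ divergence is $o(1/n)$, and the result follows. ∎

### A.3. Proof of Theorem 2

*a) Upper bounds.* We use Kahane's theorem [14]. If $T\subset\mathbb Z$ has upper uniform density less than $\kappa'$, then
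$$\|\delta\|_2^2\le A\int_{-\pi\kappa'}^{\pi\kappa'}|G_\delta(e^{it})|^2dt=:A\|G_\delta\|_*^2\tag{7}$$
for all summable $\delta$ supported on $T$.

Fix $\kappa'\in(2/q,\kappa_c)$. Call a set admissible if it has at most two points among any $q$ consecutive integers. One constant $A$ serves for all admissible sets. Indeed, place translates of all finite admissible sets one after another, with gaps of length $q$. Apply the theorem to their union, which is admissible, and use the translation invariance of (7). Infinite supports follow by truncation.

Let $\hat p$ minimise $\|\hat G-G_{p'}\|_*$, up to $1/n$, over the countable set of finitely supported, rational, $q$-separated distributions $p'$. The true $p$ is an $\ell_1$ limit of such distributions, so
$$\|G_{\hat p}-G_p\|_*\le2\|\hat G-G_p\|_*+1/n.$$
The support of $\hat p-p$ is admissible. Hence (7) and Lemma 1 give the bound $A/n$.

If the support is known, restrict $p'$ to it. Then $\hat p-p$ has at most one nonzero entry among any $q$ consecutive ones, and the same proof works with $\kappa'\in(1/q,\kappa_c)$.

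*b) Lower bound.* Let $S_0=\{qj^2:j\ge0\}$, and let $\tau^0$ be the probability distribution proportional to $e^{-2Bk}$ on $S_0$. Let $T$ be the union of the pairs $\{qj,qj+1\}$ for which neither $j$ nor $j+1$ is a square. This set has density $2/q>\kappa_c$ and lies at distance at least $q$ from $S_0$.

Take $\delta$ from Lemma 2, with positive and negative parts $\delta^\pm$. Because the signs alternate, each part lives on a single residue class modulo $q$. For large $n$, the two distributions
$$p^\pm=\tau^0+\delta^\pm-\|\delta^\pm\|_1\mathbf e_0$$
therefore define $q$-separated diagonal states in $\mathcal R(C,B,2)$, and $p^\pm\ge\tau^0/2$. Their difference is $\delta-G_\delta(1)\mathbf e_0$. Lemma 6(a) concludes the proof as in A.2. ∎

## Appendix B. Proof of Theorem 3

### B.1. Preliminary results

Let $D$ be one of the discs of Section 2.1, let $b>\varphi(0)$ and $0<\kappa\le1/2$, and write $\omega=\omega_{D,b}$. Let $\mathcal K$ be the convex hull of the arc $\{\varphi(t)+it:|t|\le\pi\kappa\}$. Since $\varphi$ is concave on this range, $e^{\mathcal K}\subset D$. This concavity is the reason for the restriction $\kappa\le1/2$. Put
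$$H(s)=\max_{w\in\mathcal K}\operatorname{Re}(sw),\qquad\Lambda_v(s)=\kappa\int_0^v\log|s-u|\,du.$$

The next lemma builds one potential $U$, from which both the estimator and the hardest perturbation are obtained.

**Lemma 3.** *There are numbers $0<s_1<s_2<s_3$, a bounded domain $O$ with $O\cap\mathbb R=(0,s_3)$, and a continuous function $U$ on $\mathbb C$ such that:*

1. *$U\le1+H$, with equality outside $O$;*
2. *$U-\Lambda_{s_1}$ is subharmonic on $\mathbb C$, and $\Lambda_{s_2}-U$ is subharmonic on $O$;*
3. *$U(s)\le bs$ for real $s\ge s_1$, and for $0\le s\le s_2$,*
$$U(s)=\max_{\varphi(\pi\kappa)\le x\le b}\{\omega(x+i\pi\kappa)+sx\}.$$
*Each interior $x$ is the maximiser for some $s\in(0,s_1)$.*

*Proof.* We first show that the gradient of $\omega$ is a change of variable.

Write $\omega=\operatorname{Re}\Omega$, where $\Omega$ maps $Q$ conformally onto a rectangle, corners to corners. Put $s(w)=-\Omega'(w)$. Three corners of $Q$ are right angles. The fourth, $w_c=\varphi(\pi\kappa)+i\pi\kappa$, is acute. By reflection, $s$ extends holomorphically and without zeros to $\overline Q\setminus\{w_c\}$.

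In the variable $e^w$, the two sides at $w_c$ are a circle and a line, which a Möbius map straightens. Reflection then gives $\Omega(w)=\Omega(w_c)+h(\zeta(w)^\mu)$ near $w_c$. Here $\mu>1$, and $\zeta$ and $h$ are conformal near $w_c$ and $0$ and vanish at those points. Hence $s(w)\to0$ at $w_c$, and $\arg s$ is bounded.

On the three straight sides, $s$ is positive. On the curved side, differentiating $\omega(\varphi(t)+it)=1$ shows that $s$ is a positive multiple of $1+i\varphi'(t)$. Its argument there is negative and strictly monotone in $t$. By the maximum principle, $\arg s<0$ in $Q$.

Hopf's lemma and the Cauchy–Riemann equations now show that $s$ is strictly monotone along the chain of straight sides. It runs from $0$ to some $s_1$ along the top side, from $s_1$ to $s_2$ down the side $x=b$, and from $s_2$ to $s_3$ along the bottom side. Thus $s$ is injective on $\partial Q$. By the argument principle, it maps $Q$ conformally onto a domain $O^-$ in the lower half-plane. This domain is bounded by $[0,s_3]$ and by a curve that meets each open ray from $0$ at most once. Let $w(s)$ be the inverse map.

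Let $O$ be the union of $O^-$, its mirror image and $(0,s_3)$. Define
$$U(s)=U(\bar s)=\operatorname{Re}\big[\Omega(w(s))+s\,w(s)\big]\quad\text{for }s\in\overline{O^-},$$
and $U=1+H$ outside $O$. The derivative of the bracket is $w(s)$.

On the curved boundary of $O^-$, the point $w(s)$ is the unique maximiser of $\operatorname{Re}(sw)$ over $\mathcal K$, by strict concavity of $\varphi$. The two definitions of $U$ therefore agree there, and so do their gradients.

*Property 1.* Along a ray in $O^-$,
$$\frac{\partial}{\partial|s|}\,\frac{U-1}{|s|}=\frac{1-\omega(w(s))}{|s|^2}\ge0 .$$
The quotient equals $H(s/|s|)$ where the ray leaves $O$, so $U\le1+H$.

*Property 2.* Outside $O$, the function $U$ is locally convex. Its Laplacian puts no mass on $\partial O\setminus\{0,s_3\}$, since the gradients agree there. The points $0$ and $s_3$ are removable by continuity.

Inside $O$, the Laplacian is the jump of the normal derivative across the real axis, namely $2\operatorname{Im}w(u)\,du$. This density equals $2\pi\kappa$ on $(0,s_1)$, lies in $[0,2\pi\kappa]$ on $(s_1,s_2)$, and vanishes on $(s_2,s_3)$. Since $\Delta\Lambda_v=2\pi\kappa\,du$ on $[0,v]$, both claims follow.

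*Property 3.* On the top side, $s=-\partial_x\omega$ increases from $0$ to $s_1$. So $\omega$ is concave along that side, which gives the formula on $[0,s_1]$ and the last assertion. On $[s_1,s_2]$, both sides of the formula equal $bs$. Beyond $s_2$, the slope of $U$ is $\operatorname{Re}w(s)\le b$, and then $\varphi(0)<b$. ∎

In the next two lemmas $\ell$ is a large parameter, and $P_v(s)=\prod_{k\in S,\,k\le v\ell}(s-k/\ell)$.

**Lemma 4.** *Let $\epsilon>0$. For large $\ell$ and every $k\in S\cap[0,s_1\ell]$, there is a measure $\mu_k$ on $e^\epsilon D$ with $\int z^kd\mu_k=1$,*
$$\|\mu_k\|\le e^{\ell(1+\epsilon-U(k/\ell))},\qquad
\Big|\int z^jd\mu_k\Big|\le e^{\ell(\epsilon-U(k/\ell))+(b+\epsilon)j}\quad(j\in S\setminus\{k\}).$$

*Proof.* Put $s_0=k/\ell$. Apply Lemma 9 on $\mathbb C$ to $U-\Lambda_{s_1}$, to obtain an entire function $f$ with $f(s_0)=1$. Set
$$F(s)=\frac{f(s)P_{s_1}(s)}{(s-s_0)P_{s_1}'(s_0)} .$$
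Then $F(s_0)=1$, and $F(j/\ell)=0$ for the other $j\in S\cap[0,s_1\ell]$. Fix $\epsilon'\in(0,\epsilon)$. By Lemmas 8 and 9, for large $\ell$ and uniformly in $k$,
$$|F(s)|\le\exp\big(\ell\,[U(s)-U(s_0)+\epsilon'(1+|s|)]\big)\qquad(s\in\mathbb C).$$

By property 1, Lemma 7 applies to $s\mapsto F(s/\ell)$ with $M=e^{\ell(1+\epsilon'-U(s_0))}$. It gives a measure with moments $F(j/\ell)$ and the required total variation. For small $\epsilon'$, its support lies in $e^\epsilon D$. The bound on the moments of order $j>s_1\ell$ follows from $U(s)\le bs$. ∎

**Lemma 5.** *Suppose that $\varphi(\pi\kappa)<0$, so that $\theta=\omega(i\pi\kappa)<1$. For every $\epsilon>0$ there is $\epsilon'>0$ with the following property. For large $\ell$, there is a real sequence $\delta$ of sum zero, supported on $S\cap[0,s_2\ell]$, such that*
$$|\delta_k|\le e^{\epsilon\ell-bk},\qquad\max_k|\delta_k|\ge e^{-\ell(\theta+\epsilon)},\qquad\sup_{e^{\epsilon'}D}|G_\delta|\le e^{-\ell(1-\epsilon)}.$$

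*Proof.* By property 3, there is $s_0\in(0,s_1)$ with $U(s_0)=\theta$. Choose $k_0\in S$ with $k_0/\ell\to s_0$.

Fix a small $\epsilon'>0$. Choose $d<\operatorname{dist}(s_0,\partial O)$ such that $U\ge1+H-\epsilon'$ within distance $d$ of $\partial O$. Consider the grid of squares of side $1/\ell$ centred at the points of $(\mathbb Z+i\mathbb Z)/\ell$. Let $O_\ell$ be the union of the closed squares that meet $\{s\in O:\operatorname{dist}(s,\partial O)\ge d\}$. Its boundary has length $O(\ell)$, lies at distance between $d/2$ and $d$ from $\partial O$, and stays at distance at least $1/(2\ell)$ from $\mathbb Z/\ell$.

Put $u=\Lambda_{s_2}-U$. After multiplication by a constant, Lemma 9 gives a holomorphic function $f$ on $O$ with $f(k_0/\ell)=e^{\ell u(k_0/\ell)}$ and $|f|\le e^{\ell(u+\epsilon')}$ on $O_\ell$. For the zeros $k/\ell$ of $P_{s_2}$ that lie in $O_\ell$, put
$$d_k=f(k/\ell)/P_{s_2}'(k/\ell),$$
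and put $d_k=0$ otherwise. The number $d_{k_0}$ is real. By Lemma 8,
$$|d_k|\le e^{\ell(2\epsilon'-U(k/\ell))},\qquad|d_{k_0}|\ge e^{-\ell(\theta+\epsilon')}.$$
Property 3, used with $x=b$ and with $x=\varphi(\pi\kappa)$, then gives
$$|d_k|\le e^{2\epsilon'\ell-bk},\qquad|d_k|\,e^{k\varphi(\pi\kappa)}\le e^{\ell(2\epsilon'-1)}.$$

The second inequality bounds $G_d$ on the part of $\partial D$ where $|\arg z|\ge\pi\kappa$. On the rest of $\partial D$, write $z=e^w$ with $w\in\mathcal K$. By the residue theorem,
$$G_d(e^w)=\frac1{2\pi i}\oint_{\partial O_\ell}\frac{f(s)}{P_{s_2}(s)}\,e^{\ell sw}\,ds.$$
The integrand is at most $e^{\ell(H-U+2\epsilon')}\le e^{\ell(3\epsilon'-1)}$. Altogether, $\sup_D|G_d|\le e^{\ell(4\epsilon'-1)}$.

Finally put $d_k'=e^{-\epsilon'k}\operatorname{Re}d_k$ and $\delta=d'-G_{d'}(1)\mathbf e_m$. The disc $D$ is symmetric about the real axis and contains $1$. The three bounds therefore hold with an error $O(\epsilon'\ell)$ in the exponent, and it suffices to take $\epsilon'$ small. ∎

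### B.2. Proof of Theorem 3

Take $D=D_B$, $b=2B$ and $\ell=\frac12\log n$. The assumption $\kappa\ge\kappa_c$ means that $\varphi(\pi\kappa)\le0$. Property 3 with $x=0$ then gives $U\ge\theta$ on $[0,s_1]$. In particular, $bs_1\ge\theta$.

*a) Upper bound.* For $k\in S\cap[0,s_1\ell]$, use (3) with the measures of Lemma 4 and $\sigma=2\epsilon$. Set the other $\hat p_k$ to zero. Since $p_j\le Ce^{-bj}$, inequality (4) gives
$$\mathbb E|\hat p_k-p_k|^2\le Ae^{2\ell(\epsilon+2\epsilon s_1-\theta)}\qquad(k\le s_1\ell).$$
The remaining entries contribute at most $Ae^{-2bs_1\ell}\le An^{-\theta}$. The risk is thus at most $A\,n^{-\theta+\epsilon(1+2s_1)}\log n$, for every $\epsilon>0$.

*b) Lower bound.* If $\kappa=\kappa_c$, then $\theta=1$, and the bound $c/n$ is proved as in A.2. Otherwise take $\delta$ from Lemma 5, and compare $\tau$ with $\tau+e^{-2\epsilon\ell}\delta$. Both lie in $\mathcal R_S$ for large $n$. Their $\chi^2$ divergence is at most $An^{-1-\epsilon}$ by Lemma 6(a), and their squared distance is at least $n^{-\theta-3\epsilon}$. ∎

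## Appendix C. Proof of Theorem 4

Here $D=D_0$, which has centre $1-\eta$ and radius $\eta$. Write $\omega_b=\omega_{D_0,b}$ and $\theta_b=\omega_b(i\pi\kappa)$.

*a) We show that $-\partial_x\omega_0(i\pi\kappa)=\nu$.* For $b=0$, the set $e^Q$ is a triangle bounded by circular arcs. Its angle at $z_*=e^{i\pi\kappa}$ is $\pi/2$, and its angle at $1$ is $0$. By the law of sines, its third angle is $\pi/2-\arcsin(g\sin\pi\kappa)=\pi(\frac12-2a)$.

The map $z\mapsto(z_*-z)/(z_*+z)$ sends the two sides at $z_*$ into the positive real and imaginary axes. It sends the cusp to $i\tan(\pi\kappa/2)$. By Schwarz's theorem on circular triangles [15, Chapters V and VI], the function
$$\zeta(u)=\sqrt u\;\frac{{}_2F_1(a+\frac12,a+\frac12;\frac32;u)}{{}_2F_1(a,a;\frac12;u)}$$
maps the upper half-plane onto a triangle with the same angles and with two sides on the same axes. The right angle is at $u=0$ and the cusp at $u=\infty$. The two triangles therefore differ by a dilation.

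As $u\to+\infty$, we have ${}_2F_1(a,a;c;-u)\sim\frac{\Gamma(c)}{\Gamma(a)\Gamma(c-a)}u^{-a}\log u$. So the cusp of the second triangle is at $iW$, where
$$W=\frac{\Gamma(a)\Gamma(\frac12-a)}{2\,\Gamma(\frac12+a)\Gamma(1-a)}.$$
In the variable $u$, the boundary conditions give $\omega_0=\frac2\pi\operatorname{Re}\arcsin\sqrt u$. At $z=z_*e^x$ with $x\uparrow0$,
$$\sqrt u\sim\zeta=W\cot(\pi\kappa/2)\tanh(|x|/2).$$
Hence $\omega_0(x+i\pi\kappa)\sim\pi^{-1}W\cot(\pi\kappa/2)\,|x|=\nu|x|$.

*b) We show that $\theta_b/b\to\nu$ as $b\downarrow0$.* By the maximum principle, $\omega_b$ decreases to a harmonic limit lying between $\omega_0$ and $1$. Extend $\omega_b$ by odd reflection in $x=b$ and even reflection in $t=\pi\kappa$. Each point $it$ with $0<t\le\pi\kappa$ then has a fixed neighbourhood on which, for small $b$, these functions are harmonic and bounded by $1$. Their gradients are locally bounded, uniformly in $b$, so the limit vanishes at $it$.

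The limit thus has the boundary values of $\omega_0$, except possibly at the cusp. It equals $\omega_0$ by Lindelöf's maximum principle. The derivatives converge uniformly near $i\pi\kappa$, and $\omega_b(b+i\pi\kappa)=0$. The claim follows from a).

*c) Upper bound.* Fix $0<\nu'<\nu$. By a), there is $x<0$ with
$$c_1:=\omega_0(x+i\pi\kappa)+\nu'x>0.$$
Choose $b>0$ with $b\nu'<c_1/4$. Property 3 and $\omega_b\ge\omega_0$ give $U\ge c_1$ on $[0,\min(\nu',s_1)]$. Since $U(s_1)\le bs_1$, this forces $s_1>\nu'$.

Let $\ell=\frac12\log n$ and $0<\epsilon<\min(b,c_1/4)$. For $k\in S\cap[0,\nu'\ell]$, use (3) with the measures of Lemma 4 and $\sigma=b+\epsilon$. Set the other $\hat p_k$ to zero. This estimator does not involve $(C,B,r)$.

Apply (4), using Lemma 1 with $B=0$ and $\sum_jp_j=1$. Each estimated entry has root mean square error at most $Ae^{-c_1\ell/4}$, which is a negative power of $n$. The other entries contribute at most
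$$C^2\sum_{k>\nu'\ell}e^{-2B(2k)^{r/2}}=\exp\big(-(2B+o(1))(\nu'\log n)^{r/2}\big),$$
and this term dominates.

*d) Lower bound.* Fix small $b,\epsilon>0$, and define $\ell$ by $2\ell(1-\theta_b-3\epsilon)=\log n$. Take $\delta$ from Lemma 5. Let $k_*\in S$ maximise $|\delta_k|/\tau_k$, and put
$$\delta'=c_0\,\tau_{k_*}\,\delta/|\delta_{k_*}|.$$
Then $\tau+\delta'\in\mathcal R_S$.

Since $\tau_k\le1$, we have $|\delta_{k_*}|/\tau_{k_*}\ge e^{-\ell(\theta_b+\epsilon)}$. Therefore
$$\sup_{D_0}|G_{\delta'}|\le c_0e^{-\ell(1-\theta_b-2\epsilon)}.$$
By Lemma 6(b), the $\chi^2$ divergence is at most $1/n$ for large $n$. Hence $\mathfrak M_n(S)\ge c\,\tau_{k_*}^2$.

It remains to locate $k_*$. As $r<2$ and $k_*\le s_2\ell$, we have $\tau_{k_*}=e^{-o(\ell)}$. Thus $e^{-\ell(\theta_b+2\epsilon)}\le|\delta_{k_*}|\le e^{\epsilon\ell-bk_*}$, which gives
$$2k_*\le\frac{\theta_b+3\epsilon}{b\,(1-\theta_b-3\epsilon)}\,\log n.$$
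Let $\epsilon\to0$ and then $b\to0$. By b), the coefficient tends to $\nu$. ∎

## Appendix D. Proof of Proposition 1

*(a)* The pattern function $f^\eta_{k,k}$ of [1] has Fourier transform $\pi|t|e^{-(1-g)t^2/4}L_k(t^2/2)$, where $L_k$ is the Laguerre polynomial. Hence
$$f^\eta_{k,k}(0)=\int_0^\infty e^{-(1-g)u/2}L_k(u)\,du=\frac{(-1)^k\,2\eta}{(2\eta-1)^{k+1}}.\tag{8}$$
Let $k$ be the least element of $S$ with $\tau_k\le(2\eta-1)^{-k}/\sqrt n$. The ratios of consecutive elements of $S$ tend to $1$, so $\tau_k^2=\Psi_n(\log\frac1{2\eta-1})$.

If $(k,k)$ lies beyond the cutoff, its estimate is zero. Otherwise, by (8), the estimate before thresholding has second moment at most $2\|f^\eta_{k,k}\|_\infty^2/n$. The squared threshold is at least $(4\log4)\,\|f^\eta_{k,k}\|_\infty^2/n$. By Markov's inequality, the entry is set to zero with probability at least $1/2$.

*(b)* For $k\in S$ with $k>m$, add $v=Z^{-1}e^{-B(m+k)^{r/2}}$ to the entries $(m,k)$ and $(k,m)$ of the diagonal state $\tau$. By concavity of $x^{r/2}$ we have $v^2\le\tau_m\tau_k$, so the result is a state in $\mathcal R_S$.

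By the loss formula [3], the density of $Y$ given $\Phi=\phi$ changes by
$$2v\cos((k-m)\phi)\sum_{l=0}^m\binom ml^{1/2}\binom kl^{1/2}\eta^{(m+k)/2-l}(1-\eta)^l\,\psi_{m-l}\,\psi_{k-l}.$$
Under $\tau$, this density is at least $c\,\psi_j^2$ for each $j\le m$. The $\chi^2$ divergence is therefore at most $Av^2k^m\eta^k$. Take the least $k$ for which this is at most $1/n$. Le Cam's two-point bound shows that the risk is at least $cv^2=\Psi_n(\log\frac1\eta)$. ∎

## Appendix E. Technical lemmas

Under the $k$-th Fock state, $Y$ has density
$$h_k=\sum_{j\le k}\binom kj\eta^j(1-\eta)^{k-j}\psi_j^2.$$
Write $h_p=\sum_kp_kh_k=\sum_jp^\eta_j\psi_j^2$, where the sequence $p^\eta$ has generating function $G_p(1-\eta+\eta z)$. Under a diagonal state, $Y$ is independent of $\Phi$ and has density $h_p$. Under any state, even functions of $Y$ have the same expectation as under $h_p$. Indeed, replacing $\Phi$ by $\Phi+\pi$ changes $Y$ to $-Y$ in law, and averaging over all phases removes the off-diagonal entries.

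Mehler's formula states that
$$\sum_ju^j\psi_j(y)^2=\frac{\exp\big(-\frac{1-u}{1+u}y^2\big)}{\sqrt{\pi(1-u^2)}}.$$
Taking $u=\eta/(z-1+\eta)$ gives, for $|z|>1$,
$$\sum_kz^{-k-1}h_k(y)=\frac{e^{-\lambda(z)y^2}}{\sqrt{\pi(z-1)(z-1+2\eta)}}.\tag{9}$$
The right side is holomorphic outside $[1-2\eta,1]$.

*Proof of Lemma 1.* Expanding the integral gives $K_z(y)=(1-\lambda)\sum_j(\lambda y^2)^j/(\frac12)_j$. For real $z'>z>1$, integrate this series against (9) at $z'$. All terms are positive, and we obtain
$$\sum_kz'^{-k-1}\int K_zh_k=\frac1{z'-1}\cdot\frac{1-\lambda(z)}{1-\lambda(z)/\lambda(z')}=\frac1{z'-z}.$$
Hence $\int K_zh_k=z^k$. Since $h_k$ is a polynomial times $e^{-y^2}$, this identity extends analytically to $\operatorname{Re}\lambda<1$.

Let $B>0$. By (9), $h_p(y)\le Ae^{-\lambda_By^2}$ over the class. For $z\in E$, we have $|K_z(y)|\le A(1+y^2)e^{\lambda'y^2}$ with some $\lambda'<\lambda_B/2$. This justifies summing over $k$, and it bounds the variance.

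If $B=0$, then $\operatorname{Re}\lambda\le-c$ on $E$. Using $1-u^2\ge1-u$, we get $|K_z|\le|1-\lambda|(1+2|\lambda|/c)$, so the kernel is bounded. ∎

**Lemma 6.** *Let $S_0\subseteq\mathbb N$ be infinite, with ratios of consecutive elements tending to $1$. Let $p$ and $p+\delta$ be diagonal states, with $p_k\ge ce^{-B(2k)^{r/2}}$ on $S_0$. Put $\chi^2=\int h_\delta^2/h_p$ and fix $\epsilon>0$.*

*(a) If $r=2$ and $G_\delta$ is entire, then $\chi^2\le A\sup_{e^\epsilon D_B}|G_\delta|^2$.*

*(b) If $r<2$ and $G_\delta$ has degree at most $N$, then $\chi^2\le Ae^{\epsilon N}\sup_{D_0}|G_\delta|^2$.*

*If $\chi^2\le1/n$, every estimator has risk at least $c\|\delta\|_2^2$ at one of the two states.*

*Proof.* Let $R=e^{2B}$ in case (a) and $R=1$ in case (b), and put $v=(1-\eta)/R$. For large $j$, choose $k\in S_0$ with $k\sim j/(1-v)$. Stirling's formula gives $\binom kjv^{k-j}(1-v)^j=e^{o(j)}$. Therefore
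$$p_j^\eta\ge p_k\binom kj\eta^j(1-\eta)^{k-j}\ge\Big(\frac\eta{R-1+\eta}\Big)^je^{-o(j)}.$$
For each fixed $j$, $p_j^\eta$ is also bounded below by a positive constant.

(a) By Mehler's formula, $h_p(y)\ge c\,e^{-(\lambda_B+\epsilon')y^2}$ for every fixed $\epsilon'>0$. The value $h_\delta(y)$ is $(2\pi i)^{-1}$ times the integral of $G_\delta(z)$ against (9) over the boundary of $e^\epsilon D_B$. On that circle, $\operatorname{Re}\lambda\ge\lambda_B/2+\epsilon'$ for some $\epsilon'>0$. Hence $h_\delta^2/h_p\le Ae^{-\epsilon'y^2}\sup_{e^\epsilon D_B}|G_\delta|^2$, and we integrate in $y$.

(b) By the Cauchy–Schwarz inequality, $\chi^2\le\sum_{j\le N}(\delta^\eta_j)^2/p_j^\eta$. Now apply Parseval's identity to $G_\delta(1-\eta+\eta z)$.

The last assertion is Le Cam's two-point bound [16, Chapter 2], since the $\chi^2$ divergence of the $n$-samples is at most $e-1$. ∎

**Lemma 7.** *Let $\mathcal K\subset\mathbb C$ be compact and convex, and let $H(s)=\max_{w\in\mathcal K}\operatorname{Re}(sw)$. Suppose that $F$ is entire and $|F(s)|\le Me^{H(s)+\epsilon|s|}$. Then there is a measure $\mu$ on $\{e^w:\operatorname{dist}(w,\mathcal K)=2\epsilon\}$ with $\int z^jd\mu=F(j)$ for all $j\in\mathbb N$ and $\|\mu\|\le AM$. The constant $A$ depends only on $\mathcal K$ and $\epsilon$.*

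*Proof.* Pólya's representation [17, Chapter 5] reads $F(s)=\frac1{2\pi i}\oint e^{sw}\mathcal BF(w)\,dw$, over the curve $\operatorname{dist}(w,\mathcal K)=2\epsilon$. The Borel transform is $\mathcal BF(w)=\int F(s)e^{-sw}ds$, taken along a ray from $0$ on which $\operatorname{Re}(sw)\ge H(s)+2\epsilon|s|$. So $|\mathcal BF|\le M/\epsilon$ on the curve. Take for $\mu$ the image of $(2\pi i)^{-1}\mathcal BF(w)\,dw$ under $w\mapsto e^w$. ∎

**Lemma 8.** *Fix $v>0$, and let $s^*$ be a zero of $P_v$ nearest to $s$. As $\ell\to\infty$, uniformly in $s\in\mathbb C$,*
$$\log\big|P_v(s)/(s-s^*)\big|=\ell\Lambda_v(s)+o(\ell)\log(2+|s|).$$

At a zero, this estimates $|P_v'|$. It remains an upper bound when $s^*$ is replaced by any other zero.

*Proof.* The counting measure of the zeros, divided by $\ell$, converges weakly to $\kappa\,du$ on $[0,v]$. For fixed $d>0$, the functions
$$u\mapsto\frac{\log\max(|s-u|,d)}{\log(2+|s|)},\qquad s\in\mathbb C,$$
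are uniformly bounded and equicontinuous on $[0,v]$. Their integrals therefore converge uniformly in $s$.

Removing the truncation changes $\Lambda_v$ by $O(d)$. The zeros are $1/\ell$-separated, so it changes the sum over the zeros other than $s^*$ by at most
$$2\sum_{j\ge1}\log^+\frac{d\ell}{j-1/2}=O(d\ell+\log\ell).$$
Now let $d\to0$. ∎

**Lemma 9.** *Let $u$ be subharmonic and uniformly continuous on an open set $O\subseteq\mathbb C$. Let $O'\subseteq O$ lie at positive distance from $\partial O$, where $O'=O=\mathbb C$ is allowed. Fix $\epsilon>0$. For every $\ell\ge1$ and every $s_0$ in a fixed bounded part of $O'$, there is a holomorphic function $f$ on $O$ with $f(s_0)=1$ and*
$$|f(s)|\le A(1+|s|)^3e^{\ell(u(s)-u(s_0)+\epsilon)}\qquad(s\in O').$$
*The constant $A$ does not depend on $\ell$ or $s_0$.*

*Proof.* Choose $d>0$ such that the discs of radius $d$ centred in $O'$ lie in $O$, and $u$ oscillates by at most $\epsilon/2$ on each of them. Let $\chi$ be a translate of a fixed smooth cutoff, equal to $1$ near $s_0$ and supported in the disc centred at $s_0$.

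Hörmander's theorem [18, Theorem 4.4.2] gives a solution of $\bar\partial v=\bar\partial\chi/(s-s_0)$ with
$$\int_O|v|^2e^{-2\ell u}(1+|s|^2)^{-2}\le\int_O\Big|\frac{\bar\partial\chi}{s-s_0}\Big|^2e^{-2\ell u}\le Ae^{\ell(\epsilon-2u(s_0))}.$$
The function $f=\chi-(s-s_0)v$ is holomorphic and satisfies $f(s_0)=1$. The mean value inequality on discs of radius $d$ gives the bound. ∎
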